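# THE MEMBERSHIP PROBLEM FOR MARGINAL INDEPENDENCIES BETWEEN SUMS OF VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study implication between marginal independence statements whose sides are lists of integer linear combinations of real random variables, with no variable occurring on both sides. For arbitrary distributions we give a decision algorithm. The problem is EXPTIME-complete, and it is polynomial when the target lists only single variables. For distributions with finite tables the problem is undecidable and has no complete effective axiomatization, even if the only combinations used are sums of two variables. The boundary lies at exponential tails: over the distributions whose variables satisfy $\mathbb E\exp(c|\xi|^\alpha)<\infty$ for some $c>0$, implication is decidable if and only if $\alpha<1$.

## 1. INTRODUCTION

Geiger and Pearl proved that three axioms (symmetry, decomposition and mixing) generate all implications between marginal independence statements. Paz [P] then gave a polynomial algorithm for membership in the resulting closure; see [GPP] for both results. That closure is the same for arbitrary, strictly positive and binary distributions.

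With conditioning, implication is undecidable, as shown by Li [L] and by Kühne and Yashfe [KY]. Their reductions rest on functional dependencies, which conditional statements can express. In database relations, functional dependencies combined with independence also separate finite from unrestricted implication [HKL].

Independence is often asserted of totals, scores or residuals rather than of individual variables, for example in causal discovery [X]. The classical theory of independent linear forms [KLR], and extensions such as [C], treat forms which share variables and conclude that some components are normal. We keep instead the requirement of [P] that the two sides of a statement have no variable in common. Mutually independent variables then satisfy every statement, so no set of statements can force a functional dependency or a particular law. This suggests the question whether a membership algorithm still exists when the elements of a statement may be sums.

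We show that the answer depends on the tails of the distributions, and we find the exponent at which it changes. An algorithm exists for arbitrary distributions and for every tail exponent $\alpha<1$. None exists for $\alpha\ge1$, for bounded variables, or for finite tables. In particular, consider instances whose premises use sums of two variables and whose target is a pair of variables. These are solvable in polynomial time for arbitrary distributions and undecidable for finite tables.

## 2. THE PROBLEM

Let $\xi_1,\dots,\xi_n$ be real random variables. A *statistic* is an integer linear combination of them. A *statement* is a pair $(x,y)$ of finite lists of statistics **such that no variable occurs both in $x$ and in $y$**. It holds if the random vectors $x$ and $y$ are independent. It is *ordinary* if all its statistics are single variables.

Fix a class $\mathcal C$ of distributions. The input of the *membership problem for $\mathcal C$* is a finite set $\Sigma$ of statements and a target statement $T$. The output is

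Yes if $T\in\mathbf{cl}_{\mathcal C}(\Sigma)$, and No otherwise,

where $\mathbf{cl}_{\mathcal C}(\Sigma)$ consists of the statements true in every distribution of $\mathcal C$ that satisfies $\Sigma$.

The class matters. Take $\Sigma=\{(\{a,b\},c),\ (a,b+c)\}$ and $T=(a,b)$. In terms of characteristic functions, $\Sigma$ gives

$$[\varphi_{a,b}(s,t)-\varphi_a(s)\varphi_b(t)]\,\varphi_c(t)=0 .$$

For finite tables $\varphi_c$ can be cancelled, and $T$ follows. In general $\varphi_c$ may vanish outside an interval. This failure of cancellation is classical [F, XV.2a]. Sections 3 and 4 exploit it to obtain an algorithm, and Section 5 shows that where cancellation is valid it leads to undecidability.

### Some Notations and Definitions

- $\mathcal A$ is the class of all distributions.
- For $\alpha>0$, $\mathcal C_\alpha$ is the class in which $\mathbb E\exp(c|\xi_i|^\alpha)<\infty$ for all $i$ and some $c>0$.
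- $\mathcal P$ is the class of distributions on $\mathbb Z^n$ which give positive mass to every point and lie in $\mathcal C_\alpha$ for every $\alpha<1$.
- $\mathcal F$ is the class of distributions with finite support (*finite tables*). $\mathcal F_{\mathbb Z}$ is its integer-valued part.
- $E(x)$ is the set of variables occurring in $x$, and $L(x)\subseteq\mathbb R^n$ is the span of the coefficient vectors of $x$. For $S=(x,y)$ put $E(S)=E(x)\cup E(y)$ and $L(S)=L(x)+L(y)$.
- A function $\Phi:\mathbb R^n\to\mathbb C$ *satisfies* $(x,y)$ if $\Phi(u+v)=\Phi(u)\Phi(v)$ for all $u\in L(x)$, $v\in L(y)$. A distribution satisfies a statement iff its characteristic function does.
- A *pattern* is a vector $\sigma\in\{-1,0,1\}^n$ vanishing outside $E(T)$. Its number of nonzero entries is $|\sigma|$, and $\sigma w$ is its coordinatewise product with $w\in\mathbb R^n$. The pattern $\sigma_x$ agrees with $\sigma$ on $E(x)$ and is zero elsewhere.
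- $\tau$ is the pattern equal to 1 on all of $E(T)$. Its restrictions to the two sides of $T$ are $\tau'$ and $\tau''$.

## 3. THE ALGORITHM (INPUT Σ, T)

Decide $(\Sigma,T)$:

1. For every $S=(x,y)\in\Sigma$ and every pattern $\sigma$ with $\sigma L(T)\subseteq L(S)$, record the *split* $(\sigma,\sigma_x,\sigma_y)$.

2. Call a set of patterns *closed* if it contains 0, is invariant under negation, and, for every split $(\sigma,\sigma',\sigma'')$, contains $\sigma$ iff it contains both $\sigma'$ and $\sigma''$. Compute the least closed set $N$ containing $\tau$, and the least closed set containing $\tau'$ and $\tau''$. If they differ, return False.

3. In $\mathbb Z^N$, with basis $(e_\sigma)$, let $\Lambda$ be generated by $e_0$ and by the vectors $e_\sigma-e_{\sigma'}-e_{\sigma''}$ for the splits with $\sigma\in N$. Let $\Lambda^-$ be generated by $\Lambda$ and all $e_\sigma-e_{-\sigma}$. Let $\Lambda^+$ be generated by $\Lambda$ and all $e_\sigma+e_{-\sigma}$.

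4. Put $d=e_\tau-e_{\tau'}-e_{\tau''}$. Return True if $d$ lies both in $\Lambda^+$ and in the rational span of $\Lambda^-$. Else return False.

A pattern recorded in Step 1 vanishes outside $E(S)$, so $\sigma=\sigma_x+\sigma_y$ and $|\sigma|=|\sigma_x|+|\sigma_y|$.

Call a complex function $\psi$ on patterns *admissible* if $\psi(0)=1$, $\psi(-\sigma)=\overline{\psi(\sigma)}$, and $\psi(\sigma)=\psi(\sigma')\psi(\sigma'')$ for every split. We first show that $T$ follows from $\Sigma$ exactly when all admissible functions satisfy

$$\psi(\tau)=\psi(\tau')\,\psi(\tau''), \tag{1}$$

and then that the algorithm tests this condition.

**Lemma 1:** Let $\Phi$ satisfy $\Sigma$, with $\Phi(0)=1$ and $\Phi(-t)=\overline{\Phi(t)}$. For every $w\in L(T)$ the function $\psi(\sigma)=\Phi(\sigma w)$ is admissible. Hence, if all admissible functions satisfy (1), then $T\in\mathbf{cl}_{\mathcal A}(\Sigma)$.

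**Proof:** If $S=(x,y)$ gives a split of $\sigma$, then $\sigma w=u+v$ with $u\in L(x)$ and $v\in L(y)$. The sides share no variable, so $u=\sigma_xw$ and $v=\sigma_yw$. This proves admissibility. Equation (1), for all $w\in L(T)$, says that $\Phi$ satisfies $T$. □

The converse uses a trigonometric perturbation of a product distribution, in the manner of a Riesz product. The kernel is obtained by Ingham's construction [I].

**Lemma 2:** If an admissible $\psi$ violates (1), then some distribution in $\mathcal P$ satisfies $\Sigma$ and violates $T$.

**Proof:** Distances are in the maximum norm. The spaces $L(S)$ are rational. Hence there is $\eta\in(0,1)$ such that, for each $S\in\Sigma$, any point of $2\pi\mathbb Z^n$ within $\eta$ of $L(S)$ lies in $L(S)$.

By avoiding finitely many proper subspaces of $L(T)$, choose $w\in L(T)$ of norm less than $\eta/2$ such that $w_i\ne0$ for all $i\in E(T)$ and

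$$\sigma w\in L(S)\ \Longrightarrow\ \sigma L(T)\subseteq L(S) \tag{2}$$

for all patterns $\sigma$ and all $S\in\Sigma$. Choose $\delta>0$ smaller than every $|w_i|/2$ with $i\in E(T)$, and smaller than every nonzero distance from a point $\sigma w$ to a space $L(S)$.

Take rationals $a_k\ge c/(k\log^2(k+1))$, for some $c>0$, with $\sum_{k\ge1}a_k<\delta/2$. Define a distribution on $\mathbb Z$ by

$$\kappa(j)=C\prod_{k\ge1}\Big(\frac{\sin a_kj}{a_kj}\Big)^2,\qquad \kappa(0)=C.$$

All its values are positive, since $\pi$ is irrational and $\sum a_k^2<\infty$. For any $\alpha<1$ and large $|j|$, more than $|j|^\alpha$ factors are at most $1/4$. Thus $\kappa$ can be normalized, and it lies in $\mathcal C_\alpha$.

The infinite product is the characteristic function of a sum of independent uniform variables, two on each interval $[-a_k,a_k]$. This sum has absolute value less than $\delta$. By uniqueness of Fourier coefficients, $\hat\kappa(t)=\sum_j\kappa(j)e^{ijt}$ vanishes when $t$ is at distance at least $\delta$ from $2\pi\mathbb Z$.

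For $z\in\mathbb Z^n$ put

$$p(z)=\prod_l\kappa(z_l)\cdot\sum_\sigma\varepsilon^{|\sigma|}\psi(\sigma)e^{-i\langle\sigma w,z\rangle}.$$

The sum is real, and for small $\varepsilon>0$ it lies between $1/2$ and $3/2$. The Fourier transform of $p$ is

$$\varphi(t)=\sum_\sigma\varepsilon^{|\sigma|}\psi(\sigma)\prod_l\hat\kappa(t_l-\sigma_lw_l). \tag{3}$$

Say that $t$ is *near* $\sigma$ if its distance from $\sigma w+2\pi\mathbb Z^n$ is less than $\delta$. A point is near at most one pattern, and only that pattern contributes to (3). In particular $\varphi(\sigma w)=\varepsilon^{|\sigma|}\psi(\sigma)$. So $\varphi(0)=1$, $p\in\mathcal P$, and $p$ violates $T$.

Now let $S=(x,y)\in\Sigma$ and $t=u+v$, with $u\in L(x)$ and $v\in L(y)$. If $t$ is near no pattern, some coordinate $t_l$ is at distance at least $\delta$ from each of $0,\pm w_l$ modulo $2\pi$. That coordinate equals $u_l$ or $v_l$. Hence $\varphi(t)=0=\varphi(u)\varphi(v)$.

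Otherwise $t$ is within $\delta$ of $\sigma w+\lambda$ for some pattern $\sigma$ and some $\lambda\in2\pi\mathbb Z^n$. The choice of $\eta$ gives $\lambda\in L(S)$, and then the choice of $\delta$ gives $\sigma w\in L(S)$. By (2), $(\sigma,\sigma_x,\sigma_y)$ is a split. Moreover $u$ is near $\sigma_x$ and $v$ is near $\sigma_y$. Since $\psi$ is admissible and $\hat\kappa(0)=1$, formula (3) gives $\varphi(t)=\varphi(u)\varphi(v)$. □

**Lemma 3:** Decide $(\Sigma,T)$ = True iff every admissible function satisfies (1).

**Proof:** The indicator of a closed set is admissible. If the two sets in Step 2 differ, the indicator of one of them violates (1).

Suppose they coincide. If $d$ is outside the span of $\Lambda^-$, take a real linear functional $\ell$ which vanishes on $\Lambda^-$ but not at $d$, and put $\psi(\sigma)=\exp\ell(e_\sigma)$ on $N$. If $d\notin\Lambda^+$, take a unitary character $\chi$ of $\mathbb Z^N/\Lambda^+$ with $\chi(d)\ne1$, and put $\psi(\sigma)=\chi(e_\sigma)$ on $N$. In either case extend $\psi$ by zero. It is admissible, because $N$ is closed, and it violates (1).

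Finally, suppose that the answer is True and let $\psi$ be admissible. Its support is closed. So unless both sides of (1) vanish, the support contains $N$. Then $\log|\psi|$ defines a functional vanishing on $\Lambda^-$, and $\psi/|\psi|$ defines a character trivial on $\Lambda^+$. Evaluating both at $d$ gives (1). □

**Theorem 4:** Let $\mathcal P\subseteq\mathcal C\subseteq\mathcal A$; for instance, let $\mathcal C=\mathcal A$, or $\mathcal C=\mathcal C_\alpha$ with $\alpha<1$. Then $T\in\mathbf{cl}_{\mathcal C}(\Sigma)$ iff Decide $(\Sigma,T)$ = True.

**Proof:** Combine Lemmas 1, 2 and 3. □

## 4. THE COMPLEXITY OF THE ALGORITHM

Let $m=|E(T)|$. There are $3^m$ patterns. Step 1 consists of $3^m|\Sigma|$ tests of inclusion between rational subspaces. Step 2 is a closure under Horn rules. Step 4 tests membership in a subspace and in a lattice, which takes time polynomial in the size of their generators [KB]. The total is $2^{O(m)}$ times a polynomial in the input length.

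The next two lemmas show that exponential time is unnecessary for ordinary targets, and that the general problem is hard for exponential time. For $S=(x,y)$, let $S^\circ$ be the ordinary statement whose sides consist of the variables with unit vector in $L(x)$ and in $L(y)$, respectively. Put $\Sigma^\circ=\{S^\circ:S\in\Sigma\}$.

**Lemma 5:** If $T$ is ordinary, then $T\in\mathbf{cl}_{\mathcal A}(\Sigma)$ iff $T$ is derivable from $\Sigma^\circ$ by symmetry, decomposition and mixing (statements with an empty side being trivial).

**Proof:** Here $\sigma L(T)$ is the coordinate subspace on the support of $\sigma$. Thus $\Sigma$ and $\Sigma^\circ$ yield the same splits. By Theorem 4, $T$ follows from one iff it follows from the other. For ordinary statements the three axioms are sound and complete [GPP]. □

**Lemma 6:** The membership problem for $\mathcal A$ is EXPTIME-hard.

**Proof:** By [CKS] and padding, some alternating linear-space machine, with at most two moves from each configuration, accepts an EXPTIME-complete language. Given an input, encode configurations as vectors $c\in\{0,1\}^D$. There is a coordinate $c_0=1$, one coordinate for each pair (state, head position), and one for each pair (cell, symbol). The all-ones vector $\mathbf 1$ is not a configuration. Let $c^*$ be the initial configuration.

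The accepting configurations form the least set closed under polynomially many *rules* of the form

> if $c\in K$ and $c+\delta_1,\dots,c+\delta_k$ are accepting, then $c$ is accepting.

Here $k\in\{0,1,2\}$, and the integer vectors $\delta_j$ describe moves. The subspace $K$ is defined by equating one (state, position) coordinate and one (cell, symbol) coordinate with coordinate 0.

We use four groups of variables: a pair $(a,b)$, and groups $(Y_\beta,X_\beta)$ for $\beta=1,2,3$. Each $X_\beta$ has $D$ variables, and indices $\beta$ are taken modulo 3. Let $\Sigma$ consist of:

1. ordinary statements saying that the four groups are mutually independent, and that the variables within each $X_\beta$ are mutually independent;
2. $(Y_\beta,\langle\mathbf 1,X_\beta\rangle)$ for each $\beta$;
3. for each rule and each $\beta$, the statement $(Y_\beta,y)$, where $y$ lists
$$\langle t,X_\beta\rangle+\sum_{j=1}^k\big(t_0Y_{\beta+j}+\langle t+t_0\delta_j,X_{\beta+j}\rangle\big)$$
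for $t$ in an integer basis of $K$;
4. $(a,\ b+Y_1+\langle c^*,X_1\rangle)$.

Let $T=(a,b+W)$, where $W$ is the sum of all variables in groups 1, 2 and 3. Write $\varphi_\beta$ for the characteristic function of group $\beta$. Given item 1, item 3 says that for all real $s$ and all $t\in K$,

$$[\varphi_\beta(s,t)-\varphi_\beta(s,0)\varphi_\beta(0,t)]\prod_{j=1}^k\varphi_{\beta+j}(t_0,t+t_0\delta_j)=0. \tag{4}$$

Likewise, $T$ says that $[\varphi_{a,b}(r,s)-\varphi_a(r)\varphi_b(s)]\varphi_W(s)=0$ for all $r,s$.

Suppose that $c^*$ is accepting and that $\Sigma$ holds. Fix $s$ with $\varphi_W(s)\ne0$. By items 1 and 2, no variable in groups 1–3 has a characteristic function vanishing at $s$. Induction over the rules, using (4) with $t=sc$, gives

$$\varphi_\beta(s,sc)=\varphi_\beta(s,0)\varphi_\beta(0,sc)\ne0$$

for every accepting $c$ and every $\beta$. We may therefore cancel $\varphi_1(s,sc^*)$ in the identity given by item 4. This proves $T$.

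Suppose that $c^*$ is not accepting. Let $\Phi$ be a product of four functions, one for each group. The factor of $(a,b)$ is 0 at $\pm(1,1)$. The factor of group $\beta$ is 0 at $\pm(1,c)$ for every non-accepting configuration $c$. Elsewhere the factors equal 1.

Clearly $\Phi$ satisfies items 1, 2 and 4. For these factors, the bracket in (4) is nonzero only at $(s,t)=\pm(1,c)$ with $c\in K$ non-accepting. In that case some $c+\delta_j$ is non-accepting, and the product vanishes. So $\Phi$ satisfies $\Sigma$. By Lemma 1 with $w=\tau$, the restriction of $\Phi$ to patterns is admissible. It has $\Phi(\tau)=0$ and $\Phi(\tau')=\Phi(\tau'')=1$. By Lemma 2, $T$ does not follow from $\Sigma$. □

Together with Theorem 4 and the algorithm of [P], these facts give the following.

**Theorem 7:** For $\mathcal P\subseteq\mathcal C\subseteq\mathcal A$, the membership problem is EXPTIME-complete. It is solvable in time $2^{O(m)}$ times a polynomial in the input length, where $m$ is the number of variables in the target. For ordinary targets it is solvable in polynomial time.

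## 5. THE REDUCTION FOR FINITE TABLES AND LIGHT TAILS

All distributions in this section lie in $\mathcal C_1$. Their moment generating functions are therefore analytic near 0 and determine them. Call a statement *simple* if each of its statistics is a variable or a sum of two distinct variables.

For a random vector $X=(X_0;X_1,\dots,X_d)$, call $X_0$ its *head*, $X_\bullet=(X_1,\dots,X_d)$ its *body*, and $d$ its *dimension*. If $A$ is an integer matrix, $AX$ is obtained by applying $A$ to the body and keeping the head. Near $(a,w)=0$ define

$$c_X(a,w)=\log\frac{\mathbb E\,e^{aX_0+\langle w,X_\bullet\rangle}}{\mathbb E\,e^{aX_0}\ \mathbb E\,e^{\langle w,X_\bullet\rangle}}.$$

Then $c_X=0$ iff head and body are independent. Also $c_{X+X'}=c_X+c_{X'}$ for independent $X,X'$, and $c_{AX}(a,w)=c_X(a,A^{\top}w)$.

A *system* $\mathcal E$ is a finite set of formal equations

$$\sum_jA_jZ_{i_j}\ \approx\ \sum_jA'_jZ_{k_j}$$

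in unknowns $Z_i$ of specified dimensions, with integer matrices. Both sides are nonempty, and zero matrices are allowed. We use three kinds of solution.

- An *analytic solution* consists of analytic functions $c_i$ near 0 with $\sum_jc_{i_j}(a,A_j^{\top}w)=\sum_jc_{k_j}(a,A_j'^{\top}w)$ for each equation.
- A *polynomial solution* is an analytic solution of the form $c_i=af_i(w)$, with real polynomials $f_i$ vanishing at 0.
- A *table solution* assigns a law in $\mathcal F_{\mathbb Z}$ to each unknown, so that the two sides of each equation, formed with independent summands, have the same law.

The following procedure turns a system into a set $\Sigma(\mathcal E)$ of statements.

Translate $(\mathcal E)$:

1. Introduce unknowns for intermediate results, so that every equation has the form $Z\approx Z'+Z''$ or $Z\approx AZ'$ with distinct unknowns. Here $A$ is the identity, or appends a zero coordinate, or deletes a coordinate, or adds one coordinate to another.

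   This is possible because an integer map factors as $v\mapsto(v,0)\mapsto(v,Av)\mapsto Av$. The middle map is a sequence of additions and subtractions of coordinates, and a subtraction is written as an addition with $Z$ and $Z'$ interchanged. Solutions of each kind extend to the new system, and its analytic solutions restrict to the old one.

2. Represent each unknown by its own list of variables. For each equation write the right side as $P+Q$, where $P$ and $Q$ are lists of variables and zeros with no variable in common:
   - for $Z'+Z''$, take $P=Z'$ and $Q=Z''$, and output the statement $(Z',Z'')$;
   - if $A$ adds coordinate $j$ to coordinate $i$, let $P$ have $Z'_i$ in place $i$ and zeros elsewhere;
   - otherwise take $P=0$.

   Write $P=P^h+P^b$, where $P^h$ has zero body and $P^b$ has zero head.

3. For each equation take new lists of variables $B,B',D_1,D_2,D_3$, and form three *links*:

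   | link | $X$ | $G$ | $X'$ | $G'$ |
   |---|---|---|---|---|
   | 1 | $P+Q$ | $B+D_1$ | $P+B$ | $Q+D_1$ |
   | 2 | $P+B$ | $B'+D_2$ | $P^h+B'$ | $P^b+(B+D_2)$ |
   | 3 | $P^h+B'$ | $Z+D_3$ | $Z$ | $P^h+(B'+D_3)$ |

4. For each link output
$$(X,G),\qquad(X',G'),\qquad(G_0,G_\bullet),\qquad(G'_0,G'_\bullet). \tag{5}$$
Omit zero entries, and write each entry $p+(b+d)$ of $G'$ as the two statistics $p$ and $b+d$.

Inspection of the table shows that the two sides of each output have no variable in common, and that each output is simple. In every link $X+G=X'+G'$ identically.

**Lemma 8:** If a distribution in $\mathcal C_1$ satisfies $\Sigma(\mathcal E)$, then the functions $c_{Z_i}$ form an analytic solution of $\mathcal E$.

**Proof:** Writing an entry as two statistics only strengthens a statement. So (5) holds in each link, and $c_G=c_{G'}=0$. Hence $c_X=c_{X+G}=c_{X'+G'}=c_{X'}$. The three links together give $c_{P+Q}=c_Z$. This is the required equation; for a sum we also use the statement $(Z',Z'')$. □

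For the converse we need two constructions.

**Lemma 9:** Let $X,X'$ be independent, with the same finitely supported law $p$ on $\mathbb Z^k$. Using independent extra randomness, one can construct $G,G'$ such that $X+G=X'+G'$, $G$ is independent of $X$, $G'$ is independent of $X'$, and both are uniform on a cube $K=\{1,\dots,l\}^k$.

**Proof:** Call $s\in\mathbb Z^k$ *inner* if $s-z\in K$ for all $z$ in the support of $p$. The number of inner points is $(1-\varepsilon)|K|$, where $\varepsilon\to0$ as $l\to\infty$. Choose $l$ so that $\varepsilon$ is less than every positive value of $p$. With $[\,\cdot\,]$ denoting an indicator, define a joint law by

$$\Pr(X=z,X'=z',S=s)=\begin{cases}\dfrac{p(z)p(z')-\varepsilon p(z)[z=z']}{(1-\varepsilon)|K|}&\text{if $s$ is inner,}\\[3mm]\dfrac{p(z)\,[z=z']\,[s-z\in K]}{|K|}&\text{otherwise.}\end{cases}$$

These numbers are nonnegative. For each $z$ in the support, exactly $\varepsilon|K|$ non-inner points $s$ satisfy $s-z\in K$. So summation over $s$ gives $p(z)p(z')$, and $S$ can be drawn from its conditional law given $(X,X')$.

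Summation over $z'$ gives $p(z)[s-z\in K]/|K|$. Thus $G=S-X$ is uniform on $K$ and independent of $X$. By symmetry, $G'=S-X'$ is uniform on $K$ and independent of $X'$. □

The next proof makes a signed density positive by convolution, an idea found in Ruzsa and Székely [RS].

**Lemma 10:** For every real polynomial $f$ with $f(0)=0$, there is a random vector $X$ with law in $\mathcal C_1$ and $c_X(a,w)=af(w)$.

**Proof:** Put $q(a,w)=af(w)$, a polynomial in $k$ variables, and

$$H(t)=\exp\Big(q(it)+\sum_j(1-\cosh t_j)\Big).$$

We have $H(0)=1$, and $H(-t)=\overline{H(t)}$ for real $t$. On the tube $|\mathrm{Im}\,t_j|\le1$ we have $\mathrm{Re}\cosh t_j\ge\cos(1)\cosh(\mathrm{Re}\,t_j)$, so $H$ decreases faster than exponentially there. Shifting contours shows that $H$ is the Fourier transform of a real function $h$ with $\int h=1$ and $|h(x)|\le Ce^{-\|x\|_1}$.

Let $g(x)=(\lambda/2)^ke^{-\lambda\|x\|_1}$. For small $\lambda>0$,

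$$|(g*h)(x)-g(x)|\le g(x)\int|h(y)|\,(e^{\lambda\|y\|_1}-1)\,dy\le g(x)/2 .$$

Thus $g*h$ is a probability density in $\mathcal C_1$. Its characteristic function is $H(t)\prod_j(1+t_j^2/\lambda^2)^{-1}$. The logarithm of its moment generating function is therefore $q$ plus a sum of functions of one coordinate each. These cancel in $c_X$, which leaves $af(w)$. □

**Lemma 11:**

(a) Given a table solution of $\mathcal E$, some distribution in $\mathcal F_{\mathbb Z}$ satisfies $\Sigma(\mathcal E)$ and gives each unknown its assigned law.

(b) Given a polynomial solution, some distribution in $\mathcal C_1$ satisfies $\Sigma(\mathcal E)$ and has $c_{Z_i}=af_i(w)$ for each unknown.

**Proof:** Extend the solution through Step 1. Take the unknowns mutually independent, with the assigned laws in case (a) and with laws from Lemma 10 in case (b).

For each equation, define $B$ and $B'$ so that $P+B$ and $P^h+B'$ are new independent copies of $Z$. In each link $X$ and $X'$ are now independent. In case (a) they have the same law, and we obtain $G,G'$ from Lemma 9. In case (b) we have $c_X=c_{X'}=af(w)$ for some polynomial $f$. By Lemma 10 take a new independent $V$ with $c_V=-af(w)$, and put $G=X'+V$ and $G'=X+V$.

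In both cases (5) holds and $X+G=X'+G'$. Define $D_i$ by the formula for $G$ in the table. The formula for $G'$ then holds as well.

It remains to check the entries which Step 4 writes as two statistics. In links 2 and 3, this amounts to adjoining entries of $P$ to just one side of a statement in (5). In these two links, $(X,X',G,G')$ is built from $Z$ and new randomness only, so it is independent of $P$. The statements therefore remain true. □

We now choose the systems. The first uses the following theorem of Mihailova [Mi], applied to a finitely presented group with $\Sigma^0_1$-complete word problem. Let $F\subset SL_2(\mathbb Z)$ be a free group of rank two, and embed $F\times F$ block-diagonally in $SL_4(\mathbb Z)$. *There is a finitely generated subgroup $\Gamma\subset F\times F$ such that deciding whether a given $M\in F\times F$ lies in $\Gamma$ is $\Sigma^0_1$-complete.*

Fix generators $g_1,\dots,g_k$ of $\Gamma$, closed under inversion. Distinct matrices in $F\times F$ are never proportional: the ratio would have to be $-1$, and the group has no torsion.

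**Lemma 12:** Fix $\alpha>1$. From $M\in F\times F$ one can compute a set $\Sigma$ of simple statements and a pair $T$ of variables such that:

(a) if $M\in\Gamma$, then $T\notin\mathbf{cl}_{\mathcal F_{\mathbb Z}}(\Sigma)$;

(b) if $M\notin\Gamma$, then $T\in\mathbf{cl}_{\mathcal C_\alpha}(\Sigma)$.

**Proof:** Put $\rho=\alpha/(\alpha-1)$ and fix an integer $r>\rho$. Identify the integer $4\times4$ matrices with $\mathbb Z^{16}$, on which each $g_i$ acts by left multiplication. Regard $M$ and the identity matrix $I$ as columns of length 16.

Take unknowns $Z_0$ of dimension 1, $Z_*$ of dimension $r$, and $Z_1,\dots,Z_k$ of dimension 16. Let $\mathcal E$ be

$$IZ_0+\sum_{i=1}^kg_iZ_i\ \approx\ MZ_0+\sum_{i=1}^kZ_i,\qquad\qquad Z_0\approx(1,\dots,1)Z_* . \tag{6}$$

Let $\Sigma$ consist of $\Sigma(\mathcal E)$ and the $r$ ordinary statements that the head of $Z_*$ is independent of any $r-1$ variables of its body. Let $T$ state that the head and body of $Z_0$ are independent.

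(a) Let the body of $Z_*$ be $r$ independent fair bits, and let its head be their parity. This satisfies the $r$ extra statements. Let $Z_0$ have the law of (parity; sum), which violates $T$.

Choose a path $p_0=I,\ p_1,\dots,p_l=M$ with $p_j=g_{i_j}p_{j-1}$. Give $Z_i$ the law of a sum of independent copies of $p_{j-1}Z_0$, one for each $j$ with $i_j=i$. Each side of the first equation in (6) is then a sum of independent copies of $p_0Z_0,\dots,p_lZ_0$. So we have a table solution, and Lemma 11(a) applies.

(b) Let a distribution in $\mathcal C_\alpha$ satisfy $\Sigma$. By Young's inequality, its moment generating function is entire of order at most $\rho$. Fix a small real $a$ and put $R_i(w)=\exp c_{Z_i}(a,w)$. Each $R_i$ extends to a quotient of two entire functions of order at most $\rho$, neither vanishing at 0. By Lemma 8 and analytic continuation,

$$R_0(\langle w,I\rangle)\prod_{i=1}^kR_i(g_i^{\top}w)=R_0(\langle w,M\rangle)\prod_{i=1}^kR_i(w) \tag{7}$$

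as meromorphic functions on $\mathbb C^{16}$. The pairing is bilinear.

Fix a complex $\zeta\ne0$. For $p\in\Gamma$ let $H_p$ be the hyperplane $\langle w,p\rangle=\zeta$. Write $\mathrm{ord}_{H_p}R$ for the order of vanishing of $R$ along $H_p$, negative for a pole. For each factor $R$ in (7) put

$$\nu(R)=\sum_{p\in\Gamma}\mathrm{ord}_{H_p}R .$$

This sum is finite. Indeed, $R$ is holomorphic and nonzero on a ball about 0. The hyperplane $H_p$ has Euclidean distance $|\zeta|/\|p\|$ from 0, so it meets this ball for all but finitely many integer vectors $p$.

The quantity $\nu$ is additive on products. The order of $R_i(g_i^{\top}w)$ along $H_p$ equals the order of $R_i$ along $H_{g_i^{-1}p}$, so these two functions have the same $\nu$. Hence (7) gives

$$\nu\big(R_0(\langle w,I\rangle)\big)=\nu\big(R_0(\langle w,M\rangle)\big).$$

If $p$ is not proportional to $q$, then $\langle w,q\rangle$ takes all complex values on $H_p$, and $R_0(\langle w,q\rangle)$ has order zero along $H_p$. So the left side is the order of $R_0$ at $\zeta$. The right side is 0, because $M\notin\Gamma$.

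Since $\zeta$ was arbitrary, the numerator and denominator of $R_0$ have the same zeros with the same multiplicities. By Hadamard's factorization theorem, $c_{Z_0}(a,t)$ is a polynomial in $t$ of degree at most $\rho$.

On the other hand, $c_{Z_*}(a,w)$ vanishes whenever a coordinate of $w$ does, so its Taylor series is divisible by $w_1\cdots w_r$. Therefore $c_{Z_0}(a,t)=c_{Z_*}(a,(t,\dots,t))$ is divisible by $t^r$. As $r>\rho$, it is zero. This is true for all small $a$, so $T$ holds. □

For $\alpha=1$ the generating functions need not be entire, and we use a different system. It encodes a Diophantine equation by Euler operators, a device used for power series by Denef and Lipshitz [DL].

**Lemma 13:** From an integer polynomial $\Delta$ in $r$ variables with $\Delta(0)\ne0$, one can compute a set $\Sigma$ of simple statements and a pair $T$ of variables such that $T\in\mathbf{cl}_{\mathcal C_1}(\Sigma)$ iff $\Delta$ has no zero in $\mathbb N^r$.

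**Proof:** We write the system through its equations for analytic solutions, suppressing $a$. Let $\theta_i=x_i\,\partial/\partial x_i$. Given an unknown $g$ of dimension $r$, introduce unknowns $h$ and $\tilde g$ with

$$h(x,s,z+z')=h(x,s,z)+h(x,s,z'),$$

$$g(x+se_i)=g(x)+h(x,s,s),\qquad \tilde g(x)=h(x,0,x_i),$$

where $e_i$ is the $i$-th unit vector. In an analytic solution the first equation gives $h=z\,u(x,s)$. The second gives $u(x,0)=\partial g/\partial x_i$, and the third gives $\tilde g=\theta_ig$. Conversely, a polynomial $g$ determines polynomials $h,\tilde g$ which satisfy these equations and vanish at 0.

Starting from an unknown $f$ of dimension $r$, repeat this construction to name $\theta^\gamma f$ for every monomial $\theta^\gamma$ of $\Delta(\theta)$. Add the equation $\Delta(\theta)f=0$, repeating terms according to their coefficients and moving negative ones to the right. Add also $f_0(t)=f(t,\dots,t)$. Call this system $\mathcal E$. Let $\Sigma=\Sigma(\mathcal E)$, and let $T$ consist of the head and body variables of the unknown $f_0$.

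We have $\Delta(\theta)x^\mu=\Delta(\mu)x^\mu$. If $\Delta$ has no zero in $\mathbb N^r$, every analytic solution therefore has $f=0$ and $f_0=0$, and $T$ follows by Lemma 8. If $\Delta(\mu)=0$, then $\mu\ne0$, and $f=x^\mu$ extends to a polynomial solution with $f_0\ne0$. Lemma 11(b) gives a counterexample to $T$. □

**Theorem 14:** Let $\mathcal C=\mathcal C_1$, or let $\mathcal F_{\mathbb Z}\subseteq\mathcal C\subseteq\mathcal C_\alpha$ for some $\alpha>1$. The latter case includes finite tables and bounded variables. Then the membership problem for $\mathcal C$ is $\Pi^0_1$-hard, even for simple premises and a target consisting of two variables. In particular it is undecidable, and no recursively enumerable proof system is sound and complete for it. For finite tables it is $\Pi^0_1$-complete.

Consequently, the membership problem for $\mathcal C_\alpha$ is decidable if and only if $\alpha<1$.

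**Proof:** For $\alpha>1$ use Lemma 12 and Mihailova's theorem. For $\mathcal C_1$ use Lemma 13 and the theorem that solvability of integer polynomial equations in natural numbers is $\Sigma^0_1$-complete [Ma]. Polynomials vanishing at 0 are trivially solvable and can be set aside.

For each $s$, the existence of a counterexample with at most $s$ support points is expressed by a sentence about real numbers, namely the coordinates and probabilities of those points. Such sentences are decidable by Tarski's theorem. Hence the No instances for $\mathcal F$ are recursively enumerable.

The last assertion now follows from Theorem 4. □

## 6. REMARKS

1. The algorithm of [P] begins by deleting the variables absent from the target. Theorem 4 preserves this feature, since Step 1 uses only those combinations of a premise which involve target variables alone. For finite tables, Theorem 14 shows that the other variables can carry an arbitrary computation.

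2. For finite tables, the size of the smallest counterexample has no computable bound in terms of the input. Otherwise the last proof would give a decision procedure.

3. Giving each sum a name shows that ordinary marginal statements, together with side conditions $z=x+y$, have an undecidable implication problem for finite tables.

4. The correctness of the algorithm depends on the two sides of each statement having no variable in common. Theorems 4 and 7 make no claim without this condition.

5. Two restrictions of the problem for finite tables remain open.

   a. The tables built in Lemma 11(a) contain zeros. Is membership decidable for strictly positive finite tables?

   b. Some statements in $\Sigma(\mathcal E)$ use a variable twice on the same side. Is membership decidable when each variable occurs at most once in each statement?
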